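# Two-view Region Embedding Learns DNF in Polynomial Time under Any Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that unlabeled two-view data makes unions of simple concepts, that is, DNF formulas, learnable in polynomial time. The input distribution is arbitrary, the terms may overlap, and their number is part of the input. We assume that two views are drawn independently from a common hidden source, and that the views of a positive source satisfy a common term. Without labels or a rank condition, we compute an embedding in which every such DNF is approximately a linear function. The time is polynomial in the size of the problem and the number of sources. Infinitely many sources are allowed if the views have only polynomially many non-negligible canonical correlations. When the second view is a context vector of full rank, a single layer trained by a perceptron rule suffices.

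## 1 Introduction

Two-view learning obtains features from unlabeled data by relating one part of an input to another. For text categorization, Johnson and Zhang [21] train a convolution layer to predict the context of a small text *region*, and call the result a *tv-embedding*.

Two theoretical findings support their method. First, when a region, its context, and its label are related only through hidden concepts and a rank condition holds, an embedding that determines the distribution of the context also determines that of the label. Second, a layer of $q$ neurons can express any union of $q$ *simple concepts*, each of which prescribes a group of admissible words at each position.

Neither finding says how to find the embedding. Later general analyses of self-supervised learning [4, 18, 25, 28] also start from a near-optimal solution of the unlabeled task. This is a substantial gap, because unions of simple concepts are DNF formulas, and learning DNF from labeled examples is believed to be intractable. Two questions arise. Q1. Can a useful region embedding be *computed* in polynomial time, with no model for the distribution of words? Q2. How much of the ideal conditions does this require?

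We answer Q1 affirmatively. Suppose that two regions of size $m$ over a vocabulary $V$ are drawn independently from one of $k$ hidden sources. From such pairs we compute, in time $\mathrm{poly}(m,|V|,q,k,1/\epsilon)$, an embedding $\Phi$ of dimension at most $k$ such that

$$\min_{v}\ \mathbb E\big(I(X_1\in C)-v^\top\Phi(X_1)\big)^2\le\epsilon .$$

This holds simultaneously for every union $C$ of $q$ simple concepts such that each source stays inside one of them or outside all of them. Then $\tilde O(k/\epsilon)$ labels suffice to learn $C$. Every DNF under every distribution admits such sources with $k=q+1$, so without the unlabeled pairs this is the unrestricted DNF learning problem.

As for Q2, we need no rank condition, no lower bound on the probabilities of the sources, and no initial weak predictor. A region need not determine its concept, and the views need not be independent given the concept. If an $\eta$ fraction of the data violates the assumption on $C$, the error grows by at most $2\sqrt{qm\eta}$.

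The proof does not compute a tv-embedding. That would be impossible, since two sources inside the same concept can be separated by an arbitrary function of the region. We aim at a weaker property, which can be enforced efficiently and still determines the label.

### 1.1 Preliminary: regions, simple concepts, and views

A region is a sequence of $m\ge2$ words of $V$. We write it as the concatenation $x\in\{0,1\}^d$ of their one-hot vectors, where $d=m|V|$. A *simple concept* [21] is a set $C_h=V_{h,1}\times\cdots\times V_{h,m}$ with $V_{h,i}\subseteq V$. The number of positions at which $x$ violates $C_h$ is a linear function:

$$\ell_h(x)=\sum_{j=1}^d a_{hj}\,x[j],\qquad a_{hj}\in\{0,1\}. \tag{1}$$

It is zero on $C_h$ and lies in $[1,m]$ elsewhere.

Let $S$ be a hidden *source*, with values in an arbitrary space, and let the regions $X_1,X_2$ be independent and identically distributed given $S$. A source could be a topic or a document. For functions of a region, put $\langle f,g\rangle=\mathbb E f(X_1)g(X_1)$, and define the operator $T$ by

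$$\langle f,Tg\rangle=\mathbb E f(X_1)g(X_2)=\mathbb E\big[\mathbb E(f|S)\,\mathbb E(g|S)\big]. \tag{2}$$

Then $0\preceq T\preceq I$, and the eigenvalues of $T$ are the canonical correlations of the views. Let $N(\tau)$ be the number of eigenvalues greater than $\tau$.

If $S$ takes $k$ values, then $N(\tau)\le k$. In general $N(\tau)\le(1+\chi^2)/\tau^2$, where $\chi^2=\operatorname{tr}T^2-1$ is the chi-square divergence of the pair from independence.

We write $\|\cdot\|$ for the $L_2$ norm of a random variable and the operator norm of a matrix, and $|\cdot|$ for the Euclidean norm. Time is counted in arithmetic operations, with polynomial cost for eigendecomposition.

## 2 Region embedding from two views in polynomial time

The following property connects the views to the task.

**Definition 1 (compatible union).** A union $C=C_1\cup\dots\cup C_q$ of simple concepts is *$\eta$-compatible* with the views if there is a function $h=h(S)\in\{0,\dots,q\}$ such that

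$$P(h\ge1,\ X_1\notin C_h)+P(h=0,\ X_1\in C)\le\eta .$$

The label is $Y=I(h\ge1)$. When $\eta=0$, it equals $I(X_1\in C)$.

Our results are formalized in Appendix A, and the idea is as follows. Take $\eta=0$ and $y_h(x)=P(h|X_1=x)$. Let $u_h$ be the least-squares approximation of $y_h$ by the current features, which include the constant. The error $y_h-u_h$ may remain large. We ask only that it be *uncorrelated with the product of any feature and any single word indicator*.

By (1), the error is then uncorrelated with $\ell_hu_h$. Since $\ell_hy_h=0$,

$$0=\mathbb E\big[(u_h-y_h)\,\ell_hu_h\big]=\mathbb E\big[\ell_hu_h^2\big].$$

Thus $u_h$ vanishes outside $C_h$, and $U=\sum_{h\ge1}u_h$ vanishes on all negative regions. But $U$ is the least-squares approximation of $Y$, so $\mathbb E(Y-U)^2=\mathbb E[(1-Y)U]=0$. The two views let us enforce the required property without knowing any $y_h$ or $\ell_h$.

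This approach is related to co-training [10], which learns a binary concept from conditionally independent views, given a weak predictor and a noise-tolerant supervised learner. The weak predictor can be removed for halfspaces [5], and independence can be relaxed for classes learnable from positive examples [6]. Those results concern classes that are already learnable with labels. Linear two-view methods [2, 9] work within a fixed feature space, and the method of moments [1] uses three views and rank conditions.

Our techniques also have predecessors. Growing a basis by multiplying it by input coordinates appears in the learning of multiplicity automata [7] and polynomial networks [26]. Making an error uncorrelated with tests that involve the predictor itself is the idea of multicalibration [17, 19]. Our second algorithm is an instance of defensive forecasting [16, 29]. What is new is that this weak property determines a DNF and can be obtained without labels.

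The framework has two steps.

1. *Embedding learning:* compute $\Phi$ from unlabeled pairs.
2. *Supervised learning:* pool $\Phi$ over the regions of a document, and fit a linear classifier.

### 2.1 Learning the embedding from unlabeled data

We consider two kinds of prediction target.

**Self-generated target.** When both views are regions, a feature of one serves as a target for the other. Define the *gates* $\phi_0=1$ and $\phi_j(x)=x[j]$ for $1\le j\le d$. Any other efficiently computable functions with values in $[-1,1]$ may also be used as gates.

The algorithm keeps a vector $G=(g_1,\dots,g_r)^\top$ of features. With $\Sigma=\mathbb E GG^\top$, let

$$Qf=f-G^\top(I+\Sigma)^{-1}\mathbb E[Gf] \tag{3}$$

be the residual of ridge regression on $G$. It acts on vector-valued functions coordinatewise.

*Algorithm 1* has a parameter $\tau\in(0,1)$ and starts from $G=(1)$. Every estimate is a symmetric matrix, computed from fresh pairs to accuracy $\tau$ in operator norm.

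1. Estimate $\Sigma$ by its empirical version $\hat\Sigma$. Put $F=(I+\hat\Sigma)^{-1/2}G$ and $\omega(x)=I(|F(x)|^2\le r/\tau)$.
2. For each gate, put $\Psi_j=\omega\phi_jF$ and estimate
$$M_j=\mathbb E\big[(Q\Psi_j)(X_1)\,(Q\Psi_j)(X_2)^\top\big].$$
3. If some estimate $\hat M_j$ has a unit eigenvector $v$ with eigenvalue above $3\tau$, append $v^\top\Psi_j$ to $G$ and return to step 1.
4. Otherwise, estimate $\Gamma=\mathbb E F(X_1)F(X_2)^\top$. Output as $\Phi$ the coordinates of $F$ along the eigenvectors of $\hat\Gamma$ with eigenvalue above $2\tau$.

In words, we multiply a feature by a word indicator, and keep the product if its unexplained part is correlated across the views. The cutoff $\omega$ keeps all features polynomially bounded. Repeated multiplication allows features of high degree without enumerating $n$-grams.

**Fixed target.** In [21], the target is a vector $z=z(X_2)$, such as a bag-of-word vector of the context. We scale it so that $|z|\le1$. Here the two views may have different distributions.

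Give each input coordinate $j$ a positive semidefinite matrix $A_j$, and put $A(x)=\sum_jx[j]A_j$. With a bias vector $b$, define

$$p(x)\in\arg\min_{|p|\le1}\ \tfrac12\,p^\top A(x)\,p-b^\top p, \tag{4}$$

breaking ties by a fixed rule. Like a convolution layer, this is a linear map of the one-hot vector followed by a fixed nonlinearity.

*Algorithm 2* starts with all parameters zero. On a pair $(x,z)$, it computes $p=p(x)$ and updates

$$A_j\leftarrow\Big[A_j+\tfrac12x[j]\big((p-z)p^\top+p(p-z)^\top\big)\Big]_+,\qquad b\leftarrow b+z-p, \tag{5}$$

where $[\cdot]_+$ replaces negative eigenvalues by zero. There is no step size. Theorem 2 shows that this rule succeeds when the mean targets of the hidden states are linearly independent, at a cost polynomial in their conditioning.

### 2.2 Final supervised learning

Suppose that a document is positive when one of its regions lies in $C$. This is the function computed by a one-hot CNN with simple-concept neurons, max-pooling, and a disjunction at the top.

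Since $I(x\in C)$ is nearly linear in $\Phi(x)$, the number of regions in $C$ is nearly linear in the sum of their embeddings. A linear classifier on the pooled embedding therefore suffices, and it needs only document labels (Corollary 1). The number of labels does not depend on the vocabulary or the region size.

## 3 Comparison with previous results

**Learning DNF.** Take any DNF and any distribution of $X_1$. Let $S$ be the index of a term satisfied by $X_1$, chosen by any rule, or $0$ if there is none. Draw $X_2$ from the distribution of $X_1$ given $S$. The DNF is then $0$-compatible, and $N(\tau)\le q+1$. Our assumption thus restricts only how regions are paired.

| Data available | Input distribution | Time |
|---|---|---|
| Labeled examples [24] | arbitrary | $2^{\tilde O(m^{1/3})}$ |
| Membership queries [20] | uniform | polynomial |
| Labeled random walk [12] | uniform | polynomial |
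| Unlabeled pairs and $\tilde O(q/\epsilon)$ labels (this paper) | arbitrary | polynomial |

Table 1: Learning DNF with $q=\mathrm{poly}(m)$ terms over $m$ Boolean variables.

The first row is the best bound we know of for labeled examples. It cannot be made polynomial under the complexity assumptions of [13, 14]. Under cryptographic assumptions, membership queries do not help with arbitrary distributions [3]. Efficient learning is possible with a teacher who points out discriminative features [15], whereas our learner is never told a term or a literal.

**Fixed features.** A fixed feature map in which all polynomial-size DNFs are linearly separable has dimension $2^{\Omega(m^{1/3})}$ [27]. Taking linear combinations of the features, as in [2], does not avoid this bound. Our features are nonlinear functions chosen from the data.

**Role of the assumptions.** It is not enough that the views share their *label*. Pairs with $S=Y$ can be made from labeled examples, so that case is ordinary DNF learning. It is also not enough that they share a term if they are too dependent, as when $X_2=X_1$. Proposition 3 shows that a polynomial dependence on $N(\tau)$ is necessary for statistical query algorithms.

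## 4 Conclusion

Unions of simple concepts, the class used in [21] to explain the power of region embedding, can be learned in polynomial time from two-view data under every input distribution. Unlabeled data thus removes a computational obstacle in addition to saving labels. Appendix B extends the result to rectifier neurons whose values are shared by the views, and to finite automata.

The learned embeddings are not rectifier layers, and the exponents in our bounds are large. We do not obtain a polynomial bound for general rectifier neurons when the views share only the sign of a neuron.

## Appendix A: Theory of the two algorithms

**Assumption 1.** The regions $X_1,X_2$ are independent and identically distributed given $S$.

**Theorem 1.** *Let $\epsilon,\delta\in(0,1)$ and $\tau=(\epsilon/5)^4/(qd)^2$. Under Assumption 1, with probability at least $1-\delta$, Algorithm 1 uses $\mathrm{poly}(d,q,N(\tau),1/\epsilon,\log(1/\delta))$ time and unlabeled pairs, and its output has the following properties. The embedding $\Phi$ has dimension at most $N(\tau)$ and can be evaluated within the same time bound. For every $\eta$ and every $\eta$-compatible union of at most $q$ simple concepts, with label $Y$, there is a vector $v$ such that*

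$$\mathbb E\big(Y-v^\top\Phi(X_1)\big)^2\le\epsilon+2\sqrt{qm\eta}.$$

We prove two lemmas, both valid for general gates. The first describes what the algorithm achieves for all functions of the source. For a square-integrable $e=e(S)$, define

$$\hat e=(I-Q)\,\mathbb E[e|X_1],$$

where $Q$ is the operator (3) in the last round. The map $e\mapsto\hat e$ is linear and is used only in the analysis. Functions of a region are evaluated at $X_1$ unless stated otherwise.

**Lemma 1.** *With probability at least $1-\delta$, Algorithm 1 stops with $r\le1+2N(\tau)/\tau$, after $\mathrm{poly}(d,N(\tau),1/\tau,\log(1/\delta))$ time. At that point $\dim\Phi\le N(\tau)$ and $P(\omega=0)\le\tau$. For all functions $e,e'$ of $S$ and all $j$, we have $\|\hat e\|\le\|e\|$ and*

$$\big|\mathbb E[\omega\phi_j(e-\hat e)\hat e']\big|\le3\sqrt\tau\,\|e\|\,\|e'\|,\qquad\big|\mathbb E[\omega(e-\hat e)]\big|\le3\sqrt\tau\,\|e\|. \tag{6}$$

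*If $\|e\|\le1$, then also*

$$\min_v\ \mathbb E(e-v^\top\Phi)^2\le\mathbb E[e(e-\hat e)]+4\tau. \tag{7}$$

*Proof.* Assume for now that all estimates have the stated accuracy. Then

$$\Sigma\preceq I+\hat\Sigma\preceq(1+\tau)(I+\Sigma). \tag{8}$$

The first inequality gives $\mathbb E FF^\top\preceq I$. Hence $\mathbb E|F|^2\le r$, and $P(\omega=0)\le\tau$ by Markov's inequality. A feature $g$ appended in round $r$ satisfies $\|g\|\le1$ and $|g(x)|\le\sqrt{r/\tau}$ everywhere.

*Number of rounds.* Write $g\otimes g$ for the operator $f\mapsto\langle g,f\rangle g$. By the Woodbury identity, $Q=(I+\sum_ig_i\otimes g_i)^{-1}$. Thus $0\preceq Q\preceq I$, which also gives $\|\hat e\|\le\|e\|$. Appending $g$ replaces $Q$ by

$$Q-\frac{Qg\otimes Qg}{1+\langle g,Qg\rangle}.$$

Let $\Pi_\tau$ project onto the eigenvectors of $T$ with eigenvalue above $\tau$, so that $T\preceq\tau I+\Pi_\tau$. The appended feature $g=v^\top\Psi_j$ has $\langle Qg,TQg\rangle=v^\top M_jv>2\tau$ and $\|Qg\|\le1$. Therefore $\|\Pi_\tau Qg\|^2>\tau$, and $\operatorname{tr}(\Pi_\tau Q)$ decreases by more than $\tau/2$. This trace lies in $[0,N(\tau)]$, so at most $2N(\tau)/\tau$ features are appended.

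*Cost.* Put $Z=(\Psi_j^\top,G^\top)^\top$ and $K=\mathbb E[\Psi_jG^\top](I+\Sigma)^{-1}$. Then

$$M_j=[I,\,-K]\ \mathbb E[Z(X_1)Z(X_2)^\top]\ [I,\,-K]^\top .$$

All coordinates of $Z$ are bounded by $\sqrt{r/\tau}$, and $|F|\le|G|$. Matrix inversion is 1-Lipschitz on matrices $\succeq I$. So it suffices to estimate the entries of the moment matrices to accuracy $1/\mathrm{poly}(r/\tau)$.

By Hoeffding's inequality, $\mathrm{poly}(r,1/\tau,\log(d/\delta))$ pairs suffice in round $r$, with failure probability at most $\delta/(r(r+1))$. These probabilities sum to at most $\delta$. Each feature is computed from the preceding ones using a stored matrix, a stored vector, and one gate. Evaluating all of them takes $O(r^3)$ operations.

*Proof of (6).* At termination, $M_j\preceq4\tau I$ for all $j$. For any $\psi=v^\top\Psi_j$, self-adjointness of $Q$ gives

$$\mathbb E[(e-\hat e)\psi]=\big\langle Q\,\mathbb E[e|X_1],\psi\big\rangle=\mathbb E[e\,Q\psi]=\mathbb E\big[e\ \mathbb E(Q\psi|S)\big].$$

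By Cauchy–Schwarz and (2),

$$\big|\mathbb E[\omega\phi_j(e-\hat e)\,v^\top F]\big|\le\|e\|\sqrt{v^\top M_jv}\le2\sqrt\tau\,\|e\|\,|v|. \tag{9}$$

Let $\mu'=\mathbb E[e'G]$. Then $\hat e'=v^\top F$ with $v=(I+\hat\Sigma)^{1/2}(I+\Sigma)^{-1}\mu'$. By (8),

$$|v|^2\le2\mu'^\top(I+\Sigma)^{-1}\mu'=2\,\mathbb E[e'\hat e']\le2\|e'\|^2 .$$

Likewise, the constant $g_1=1$ equals $v^\top F$ for a vector with $|v|^2=1+\hat\Sigma_{11}=2$. Substituting these two vectors in (9) proves (6).

*Proof of (7).* Since $\mathbb E FF^\top\preceq I$, the $i$-th largest eigenvalue of $\Gamma$ is at most that of $T$. Hence $\hat\Gamma$ has at most $N(\tau)$ eigenvalues above $2\tau$, which bounds $\dim\Phi$. Let $\Pi$ project onto the corresponding eigenvectors.

Put $\mu=\mathbb E[eG]$ and $v=\mathbb E[eF]$. By (8) and $0\le\mathbb E[e\hat e]\le1$,

$$|v|^2=\mu^\top(I+\hat\Sigma)^{-1}\mu\ge\frac{\mathbb E[e\hat e]}{1+\tau}\ge\mathbb E[e\hat e]-\tau .$$

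For a unit vector $w$ in the kernel of $\Pi$, Cauchy–Schwarz and (2) give $(w^\top v)^2\le w^\top\Gamma w\le3\tau$. Thus $|\Pi v|^2\ge\mathbb E[e\hat e]-4\tau$. Finally, $(\Pi v)^\top F$ is linear in $\Phi$, and

$$\mathbb E\big(e-(\Pi v)^\top F\big)^2\le\mathbb E e^2-2|\Pi v|^2+|\Pi v|^2 .$$

This proves (7). ∎

The second lemma converts (6) into accuracy. It applies whenever the posterior satisfies linear equations that, on a negative region, force the label to be zero. This is the form of certificate used in span programs [22].

**Lemma 2.** *Let $e=e(S)$ be a vector with $\mathbb E|e|^2\le1$, and suppose that $Y=c^\top e\in\{0,1\}$. Let $L(x)=\sum_j\phi_j(x)L_j$, where the $L_j$ are symmetric and $L(x)\succeq0$ for every region $x$. With $y=\mathbb E[e|X_1]$, put*

$$\eta_1=\mathbb E[y^\top Ly],\qquad\eta_2=P\big(Y=0,\ L(X_1)\not\succeq cc^\top\big).$$

*Let $\epsilon\in(0,1)$, $\Lambda\ge\max(1,\sum_j\|L_j\|)$, and $\tau=(\epsilon/5)^4/\Lambda^2$. On the event of Lemma 1,*

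$$\min_v\ \mathbb E(Y-v^\top\Phi)^2\le\epsilon+\sqrt{\eta_1}+\sqrt{\eta_2}.$$

*Proof.* Let $u=\hat e$, taken coordinatewise, and $U=c^\top u=\hat Y$. Then $\|U\|\le1$.

Diagonalize $L_j$, and apply (6) to the coordinates of $e$ in its orthonormal eigenbasis. Their squared norms sum to at most one, so

$$\big|\mathbb E[\omega\phi_j(e-u)^\top L_ju]\big|\le3\sqrt\tau\,\|L_j\|.$$

Sum over $j$. Since $\omega$, $L$, and $u$ are functions of $X_1$, we may replace $e$ by $y$ and obtain

$$\mathbb E[\omega\,u^\top Lu]\le\mathbb E[\omega\,y^\top Lu]+3\Lambda\sqrt\tau .$$

As $L\succeq0$, we have $2y^\top Lu\le y^\top Ly+u^\top Lu$. It follows that

$$\mathbb E[\omega\,u^\top Lu]\le\eta_1+6\Lambda\sqrt\tau. \tag{10}$$

Now use the identity

$$Y(Y-U)=(1-\omega)Y(1-U)+\omega(Y-U)+\omega(1-Y)U .$$

The first term has expectation at most $\sqrt\tau\,\|1-U\|\le2\sqrt\tau$. The second has expectation at most $3\sqrt\tau$, by (6).

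In the third term, the event defining $\eta_2$ contributes at most $\sqrt{\eta_2}$. On the rest of $\{Y=0\}$ we have $U^2\le u^\top Lu$. By (10), this part contributes at most $\sqrt{\eta_1}+\sqrt{6\Lambda}\,\tau^{1/4}$.

Thus (7) bounds the error by $9\sqrt\tau+\sqrt{6\Lambda}\,\tau^{1/4}+\sqrt{\eta_1}+\sqrt{\eta_2}$. The first two terms sum to at most $(9/25+\sqrt6/5)\epsilon<\epsilon$. ∎

*Proof of Theorem 1.* Lemma 1 gives the cost and the dimension. Its event does not depend on the union, so the following argument applies to all unions at once.

Take $e_i=I(h(S)=i)$ for $i\ge1$, let $c$ be the all-ones vector, and put

$$L(x)=q\,\mathrm{diag}\big(\ell_1(x),\ell_2(x),\dots\big).$$

By (1), we may take $\Lambda=qd$. If $x\notin C$, then $L(x)\succeq qI\succeq cc^\top$, so $\eta_2\le\eta$. Since $0\le y_i\le1$,

$$\eta_1=q\sum_i\mathbb E[\ell_iy_i^2]\le q\sum_i\mathbb E[\ell_ie_i]\le qm\eta .$$

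The theorem follows from Lemma 2. ∎

Suppose in particular that each of $k$ sources lies in its own simple concept, and that these concepts are disjoint. Theorem 1 with $q=1$ then applies to each source. The source, and hence $P(X_2|X_1)$, is a function of $\Phi(X_1)$ outside an event of probability at most $4k\epsilon$. In this case $\Phi$ is an approximate tv-embedding in the sense of [21].

**Corollary 1.** *Under Assumption 1, suppose that $S$ takes at most $k$ values and that $C$ is a $0$-compatible union of $q$ simple concepts. Let a random document consist of $n$ arbitrarily dependent regions, a uniformly chosen one of which is distributed as $X_1$. Label it positive if one of its regions lies in $C$. Then*

$$s=O\big((k\log(2/\epsilon)+\log(2/\delta))/\epsilon\big)$$

*labeled documents suffice to find a classifier of error at most $\epsilon$, with probability at least $1-\delta$. The time and the number of unlabeled pairs are $\mathrm{poly}(d,q,k,n,1/\epsilon,1/\delta)$. The case $n=1$ is DNF learning.*

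*Proof.* Apply Theorem 1 with accuracy $\epsilon'=\delta/(12n^2s)$ and failure probability $\delta/3$. By Cauchy–Schwarz, the sum of $v^\top\Phi$ over a document differs from the number of its regions in $C$ by at most $n^2\epsilon'$ in mean square. Thresholding the sum at $1/2$ therefore errs with probability at most $4n^2\epsilon'$.

So, except with probability $\delta/3$, the pooled embeddings of the $s$ labeled documents are linearly separable. Find a separator by linear programming. Halfspaces in dimension $k$ have VC dimension $k+1$. By the VC bound [11], except with probability $\delta/3$, every consistent halfspace has error at most $\epsilon$. ∎

We turn to fixed targets. The next assumption replaces Assumption 1. It includes a quantitative rank condition on the target.

**Assumption 2.** The views are conditionally independent given a hidden state $h$ in a finite set $\mathcal H\supseteq\{1,\dots,q\}$. If $h\in\{1,\dots,q\}$, then $X_1\in C_h$. Otherwise $X_1\notin C=\bigcup_iC_i$. The matrix $B$ with columns $\mathbb E[z|h]$ has full column rank and smallest singular value $\sigma$.

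**Theorem 2.** *Under Assumption 2, let $\epsilon\in(0,1)$ and run Algorithm 2 on $n\ge80\,mdq^3/(\sigma\epsilon)^4$ independent pairs. Let $p$ be the embedding (4) held just before a uniformly random one of the $n$ updates. There is a fixed vector $c$ with $|c|^2\le q/\sigma^2$ such that*

$$\mathbb E\big(I(X_1\in C)-c^\top p(X_1)\big)^2\le\epsilon,$$

*where the expectation is over training and a fresh region.*

*Proof.* Collect the parameters as $\Theta=(A_1,\dots,A_d,b)$, with the Euclidean inner product. Let $\Delta_t$ be the increment in (5) at step $t$, before eigenvalues are clipped, and let $x,p,z$ be the quantities at that step. For any parameter tuple $\Theta$,

$$\langle\Theta,\Delta_t\rangle=(A(x)p-b)^\top(p-z).$$

Since $|z|\le1$, the optimality condition for (4) gives $\langle\Theta_t,\Delta_t\rangle\le0$. Also $|\Delta_t|^2\le4(m+1)$, and clipping does not increase the norm. Hence $|\Theta_{n+1}|^2\le8mn$. This bound still holds if (4) is solved only approximately, so that $\langle\Theta_t,\Delta_t\rangle\le1$.

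Clipping adds a positive semidefinite matrix. For any $\Theta^*$ whose matrices are positive semidefinite, we therefore have

$$\sum_{t=1}^n\langle\Theta^*,\Delta_t\rangle\le\langle\Theta^*,\Theta_{n+1}\rangle\le|\Theta^*|\sqrt{8mn}. \tag{11}$$

Let $D$ consist of the rows of the pseudoinverse of $B$ indexed by $1,\dots,q$. Then $\|D\|\le1/\sigma$ and $D\,\mathbb E[z|x]=y(x)$, where $y_h(x)=P(h|x)$. Almost surely, $\ell_hy_h=0$ and $\sum_{h=1}^qy_h=f$, where $f=I(x\in C)$. Take $c=D^\top\mathbf 1$ and

$$b^*=c,\qquad A_j^*=\frac1m cc^\top+\frac q\epsilon\,D^\top\mathrm{diag}(a_{1j},\dots,a_{qj})\,D .$$

Each $A_j^*$ has Frobenius norm at most $2q^{3/2}/(\epsilon\sigma^2)$. As $\sigma\le1$, this gives $|\Theta^*|^2\le5dq^3/(\epsilon^2\sigma^4)$.

Put $u=Dp$ and $U=c^\top p=\sum_hu_h$. Given the past and $x$, the expectation of $\langle\Theta^*,\Delta_t\rangle$ is

$$(U-1)(U-f)+\frac q\epsilon\sum_h\ell_hu_h(u_h-y_h)=(U-1)(U-f)+\frac q\epsilon\sum_h\ell_hu_h^2 .$$

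If $f=1$, this is at least $(U-f)^2$. If $f=0$, then every $\ell_h\ge1$, so it is at least $U^2-U+U^2/\epsilon\ge(U-f)^2-\epsilon/4$. Taking expectations in (11) and dividing by $n$ gives

$$\mathbb E(f-c^\top p)^2\le\frac\epsilon4+\sqrt{\frac{40\,mdq^3}{\epsilon^2\sigma^4n}}\le\epsilon. \qquad ∎$$

## Appendix B: Power and limits of the learned embedding

Lemma 2 is not restricted to simple concepts. We first consider a general rectifier layer, when the views share the value of an active neuron.

**Proposition 1.** *Let $W$ have $q$ rows, and let the entries of $W$ and $b$ be integers of magnitude at most $R$. Let $C$ be the set of regions with $(Wx+b)_+\ne0$. Under Assumption 1, suppose that each source either produces only regions outside $C$, or has a neuron that takes the same positive value on all its regions. Use the products $x[j]x[j']$ as additional gates. For some $\tau=1/\mathrm{poly}(d,q,R,1/\epsilon)$, on the event of Lemma 1, a linear function of $\Phi$ approximates $I(x\in C)$ with squared error at most $\epsilon$.*

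*Proof.* There are $k=q(m+1)R$ pairs $(i,t)$ consisting of a neuron $i$ and a value $1\le t\le(m+1)R$. Let $e(S)$ indicate one such pair for a positive source, and let it be zero for a negative source.

The function $\ell_{i,t}(x)=((Wx+b)_i-t)^2$ is a combination of gates with polynomially bounded coefficients. It vanishes on the regions of sources assigned to $(i,t)$, and it is at least one outside $C$. Apply Lemma 2 with $c=\mathbf 1$ and $L=k\,\mathrm{diag}(\ell_{i,t})$. Both $\eta_1$ and $\eta_2$ are zero. ∎

The next proposition uses a non-diagonal $L$ and covers concepts whose DNF is exponentially large. Two accepted regions are paired when their runs pass through a common state at a random position. The learner sees neither the state nor the position. From labeled examples alone, this class is cryptographically hard to learn [23].

**Proposition 2.** *Let $C$ be the set of regions accepted by a deterministic automaton with $s$ states, and let $X_1$ have any distribution. Put $S=0$ if $X_1$ is rejected. Otherwise, let $S$ consist of a uniform $t\in\{0,\dots,m\}$ and the state after $t$ words. Draw $X_2$ independently from the distribution of $X_1$ given $S$. With probability at least $1-\delta$, Algorithm 1 finds, in time $\mathrm{poly}(d,s,1/\epsilon,\log(1/\delta))$, an embedding in which a linear function approximates $I(x\in C)$ with squared error at most $\epsilon$.*

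*Proof.* We have $N(\tau)\le(m+1)s+1$. Let $e(S)$ be the one-hot vector of $S$, with $e(0)=0$, and let $c=\mathbf 1$. Write a vector in this space as $v=(v_0,\dots,v_m)$, where $v_t\in\mathbb R^s$ and $v_0$ is supported on the start state.

Let $J(w)$ be the 0/1 transition matrix of the word $w$, so that $\mathbf 1^\top J(w)=\mathbf 1^\top$. For a region with words $w_1,\dots,w_m$, put $\rho_t=v_t-J(w_t)v_{t-1}$ for $1\le t\le m$. Let $\rho_{m+1}$ be the restriction of $v_m$ to rejecting states. Define $L$ by

$$v^\top L(x)\,v=4(m+1)^3s\sum_{t=1}^{m+1}|\rho_t|^2 .$$

Each summand depends on at most one word. Thus $L$ is a combination of the original gates, with $\Lambda=\mathrm{poly}(d,s)$.

The posterior $y(x)$ is zero if $x$ is rejected. Otherwise it is the indicator of the run divided by $m+1$. In both cases all $\rho_t$ vanish at $v=y(x)$, so $\eta_1=0$.

Now let $x$ be rejected, let $v$ be arbitrary, and put $\Delta=\sum_t\|\rho_t\|_1$. Let $n_t$ be the indicator vector of the states from which $w_{t+1},\dots,w_m$ leads to rejection. Then $n_t^\top J(w_t)=n_{t-1}^\top$, and telescoping gives

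$$\mathbf 1^\top v_0=n_0^\top v_0=n_m^\top v_m-\sum_{t=1}^mn_t^\top\rho_t .$$

Hence $|\mathbf 1^\top v_0|\le\Delta$. Since $\mathbf 1^\top v_t=\mathbf 1^\top v_{t-1}+\mathbf 1^\top\rho_t$, we have $|\mathbf 1^\top v_t|\le2\Delta$ for all $t$. By Cauchy–Schwarz,

$$(c^\top v)^2\le4(m+1)^2\Delta^2\le v^\top L(x)v .$$

Thus $\eta_2=0$, and Lemmas 1 and 2 apply. ∎

Algorithm 1 uses the data only to estimate expectations of bounded functions, so it is a statistical query algorithm. For such algorithms, the dependence on $N(\tau)$ cannot be made subpolynomial.

**Proposition 3.** *No statistical query algorithm learns all $0$-compatible unions to error $1/4$ with both its number of queries and its inverse tolerance bounded by $\mathrm{poly}(m,q)\cdot(\operatorname{rank}T)^{o(1)}$. This holds for $|V|=2$, even if the queries may involve the label.*

*Proof.* Let $m$ be large and $s=\lfloor\log_2m\rfloor$. Choose $n$ with $m^{2s}<2^n\le2m^{2s}$. Greedily choose $\alpha_1,\dots,\alpha_m\in\mathbb F_2^n$ so that none is a sum of fewer than $2s$ earlier ones. Let $X_1=(\alpha_i^\top\xi)_{i\le m}$ for a uniform $\xi\in\mathbb F_2^n$, and put $S=X_2=X_1$. Then $\operatorname{rank}T\le2m^{2s}$.

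Every parity of $s$ positions is a $0$-compatible union of $2^{s-1}\le m$ simple concepts. As $\pm1$-valued functions, these $M=\binom ms=m^{\Omega(s)}$ parities are pairwise orthogonal. A query on a labeled pair is simply a query on one labeled example.

By [8], weakly learning a class that contains $M\ge16$ pairwise orthogonal functions, with tolerance at least $M^{-1/3}$, requires at least $M^{1/3}/2$ queries. Since $M^{1/3}=m^{\Omega(s)}$, while the assumed bound is $m^{o(s)}$, the proposition follows. ∎
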